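\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}

\newcommand\calH{\mathcal{H}}
\newcommand\hH{\hat{\mathcal{H}}}
\newcommand\calG{\mathcal{G}}
\newcommand\calM{\mathcal{M}}
\newcommand\calD{\mathcal{D}}
\newcommand\calT{\mathcal{T}}
\newcommand\VV{\mathfrak{V}}
\newcommand\FF{\mathbb{F}}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Mod}{Mod}
\DeclareMathOperator{\cl}{cl}

\title{Certainly approximately correct learning\\ of Horn envelopes from queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Borchmann, Hanika, and Obiedkov showed that the Horn envelope of a domain is
  probably approximately correctly learnable from implication queries, under
  both an ordinary and a strong notion of approximation. We ask whether the
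  word ``probably'' can be dropped and find that the two notions behave
  differently. Let $N = mn/\varepsilon$, where $n$ is the number of variables,
  $m$ bounds the size of the envelope, and $\varepsilon$ is the error. We
  compute ordinary approximations deterministically in time
  $N^{O(\log\log\log N)}$. For strong approximations, the same bound would imply
  $\mathsf{NEXP} \not\subseteq \mathsf{P/poly}$, and a polynomial bound would
  imply $\mathsf{P} = \mathsf{BPP}$.
\end{abstract}

\section{Introduction}

Horn formulas are among the most expressive concepts known to be efficiently
learnable from membership and equivalence queries~\cite{AFP}. In formal concept
analysis, they are learnt from a domain expert, who confirms or refutes
implications proposed by the learner. The classical procedure for this,
attribute exploration~\cite{GO}, finds the \emph{Horn envelope} of the domain,
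the strongest Horn formula true in it. It is deterministic and always right, but
it may ask exponentially many questions. Even for a domain given as a dataset,
the envelope cannot be computed in output-polynomial time unless
$\mathsf{P} = \mathsf{NP}$~\cite{Babin26}.

Borchmann, Hanika, and Obiedkov~\cite{BHO} reach polynomial time by giving up
two things: their result is only approximately correct, and it is so only with
high probability. They treat two notions of approximation. An
\emph{$\varepsilon$-Horn approximation}, as in~\cite{KKS}, has nearly the right
models, whereas an \emph{$\varepsilon$-strong Horn approximation} draws the
right conclusions from nearly all sets of variables. Almost the same algorithm
serves for both. Later work has reduced the number of samples~\cite{YO}, changed
their distribution~\cite{BKO}, and used language models as oracles~\cite{BKOT}.

In this setting, however, no examples come from outside. The error is measured
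under the uniform distribution, and the only source of failure is the learner's
own coin tosses. It is therefore natural to ask whether the second concession is
needed. Can an efficient exploration be \emph{certainly} approximately correct?

Let $n$ be the number of variables, $m$ a bound on the number of implications in
the envelope, and $N = mn/\varepsilon$. General tools give time
$N^{\tilde O(\log N)}$ for $\varepsilon$-Horn approximations: one replaces the
samples by the outputs of a pseudorandom generator for conjunctive normal
forms~\cite{DETT}. We know of no better bound in the literature. The faster
deterministic algorithms for counting~\cite{GMR} and finding~\cite{ST}
satisfying assignments do not apply, since they need the formula as input.
Moreover, their exponents are at least logarithmic in $N$ at the
inverse-polynomial densities that occur here.

We reduce the time to $N^{O(\log\log\log N)}$, for all $\varepsilon$ and without
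any hypothesis. To do so, we construct a family of that many sets such that any
two small Horn formulas drawing the same conclusions from these sets have almost
the same models. We do not reach polynomial time. For strong approximations, we
show that removing the randomness is as hard as removing it from all efficient
algorithms. A deterministic polynomial-time learner would give
$\mathsf{P} = \mathsf{BPP}$, and merely matching our bound for ordinary
approximations would give $\mathsf{NEXP} \not\subseteq \mathsf{P/poly}$.

Section~\ref{sec:prelim} fixes the notation. In Section~\ref{sec:learning}, we
recall the known algorithm and isolate what has to replace its random samples.
Section~\ref{sec:construction} constructs this replacement for ordinary
approximations, and Section~\ref{sec:strong} deals with strong ones.

\section{Preliminaries}
\label{sec:prelim}

Let $\Phi$ be a set of $n$ propositional variables. We identify assignments with
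subsets of $\Phi$ and, following~\cite{BHO}, the constant $\bot$ with the set
$\Phi \cup \{\bot\}$. An \emph{implication} $A \to B$ has a premise
$A \subseteq \Phi$ and a conclusion $B$, which is a subset of $\Phi$ or $\bot$.
A set $V \subseteq \Phi$ is its \emph{model} if $A \not\subseteq V$ or
$B \subseteq V$. A \emph{Horn sentence} $\calH$ is a set of implications, and
$\Mod\calH$ is the family of their common models. This family is closed under
intersection. The \emph{closure} $\calH(V)$ is the least model containing $V$,
or $\bot$ if there is none. It is computable in polynomial time.

A \emph{domain} is a family $\VV \subseteq 2^\Phi$. A \emph{Horn envelope} of
$\VV$ is a Horn sentence $\hH$ whose models are the intersections of nonempty
subfamilies of $\VV$. An \emph{implication query} asks whether $A \to B$ is
\emph{valid}, i.e., true in all members of $\VV$. This is the case exactly if
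$B \subseteq \hH(A)$. A negative answer comes with a counterexample from $\VV$,
unless the query is \emph{restricted}.

The \emph{density} of a family of subsets of $\Phi$ is its size divided by
$2^n$. A Horn sentence $\calH$ is an \emph{$\varepsilon$-Horn approximation} of
$\VV$ if $\Mod\calH \bigtriangleup \Mod\hH$ has density at most $\varepsilon$.
It is an \emph{$\varepsilon$-strong Horn approximation} if
$\{V \subseteq \Phi \mid \calH(V) \neq \hH(V)\}$ has density at most
$\varepsilon$.

A \emph{hypergraph} $\calG$ is a family of sets, called \emph{edges}; the empty
edge is allowed. A set \emph{avoids} $\calG$ if it contains no edge. We write
$\calG_{<s}$ for the family of edges of size less than $s$, and $\calG/W$ for
the family of inclusion-minimal sets among the $E \setminus W$ with
$E \in \calG$. Thus, $Y$ avoids $\calG/W$ if and only if $Y \cup W$ avoids
$\calG$.

A \emph{$p$-random} set contains each variable independently with probability
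$p$. Let $\mu_p(\calG)$ be the probability that such a set avoids $\calG$; it is
nonincreasing in $p$. By considering unions of independent random sets, we
obtain, for a $p$-random $W$, $p + p' \leq 1$, and an integer $j \geq 1$,
\begin{equation}\label{eq:mu}
  \Ex \mu_{p'}(\calG/W) \geq \mu_{p+p'}(\calG)
  \qquad\text{and}\qquad
  \mu_{p/j}(\calG) \geq \mu_p(\calG)^{1/j}.
\end{equation}
We will also use Kleitman's lemma~\cite{Kleitman}: if several families are
closed under taking subsets, then the density of their intersection is at least
the product of their densities. Logarithms are binary.

\section{Learning Horn Envelopes with Test Sets}
\label{sec:learning}

The algorithm \textsc{Horn1} of Angluin, Frazier, and Pitt~\cite{AFP} learns a
Horn sentence from two kinds of queries. A membership query asks whether a set
is a model of the target. An equivalence query submits a hypothesis and, if the
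hypothesis is wrong, receives a set that is a model of exactly one of the
hypothesis and the target. A target with $m$ implications is a conjunction of at
most $m(n+1)$ Horn clauses. Whatever counterexamples it receives, \textsc{Horn1}
then runs in time polynomial in $m$ and $n$, and its hypotheses have at most
$m(n+1)$ implications.

In~\cite{BHO}, this algorithm is run with $\hH$ as the target. The closure
$\hH(A)$ can be found by the restricted queries $A \to \bot$ and $A \to \{a\}$
for $a \in \Phi$, which takes care of membership queries. Equivalence queries
are replaced by tests on random sets.

The randomized algorithm need not know the size of $\hH$, but a deterministic
one must be told a bound on it. To see this, split $n = w2^w$ variables into
$2^w$ blocks $B$ of size $w$, and let the domain consist of the models of the
implications $B \to \bot$. It has density at least $1/4$, and each of its
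members omits at least $2^w$ variables. Suppose that a deterministic learner
stops after fewer than $2^{2^w}/8$ queries. The counterexamples it has received
form a second domain consistent with all the answers, and their intersections
have density less than $1/8$. No output is a $1/16$-Horn approximation of both
domains.

Accordingly, a \emph{deterministic learner} receives $\Phi$, $m$, and
$\varepsilon$, and it must succeed on every domain that has a Horn envelope with
at most $m$ implications. We measure its running time in terms of
$N = mn/\varepsilon$.

We call $\calT \subseteq 2^\Phi$ an \emph{$(m,\varepsilon)$-test set} if the
following holds for all Horn sentences $\calH_1$ and $\calH_2$ with at most $m$
implications each: if $\calH_1(Y) = \calH_2(Y)$ for all $Y \in \calT$, then
$\Mod\calH_1 \bigtriangleup \Mod\calH_2$ has density at most $\varepsilon$. The
test set is \emph{strong} if the same assumption implies that
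$\{V \mid \calH_1(V) \neq \calH_2(V)\}$ has density at most $\varepsilon$.
Algorithm~\ref{algo:test} uses a test set to answer equivalence queries.

\begin{algorithm}
  \caption{\textsc{PassesTest}($\calH$, $\calT$)}
  \label{algo:test}
  \begin{algorithmic}[1]
    \REQUIRE A Horn sentence $\calH$, a family $\calT \subseteq 2^\Phi$, and a
    restricted implication oracle for a domain with Horn envelope $\hH$.
    \ENSURE A member of $\Mod\calH \bigtriangleup \Mod\hH$, or \TRUE.
    \FORALL{$A \to B \in \calH$}
      \IF{$B \not\subseteq \hH(A)$}
        \RETURN $\hH(A)$
      \ENDIF
    \ENDFOR
    \FORALL{$Y \in \calT$}
      \IF{$\calH(Y) \neq \hH(Y)$}
        \RETURN $\calH(Y)$
      \ENDIF
    \ENDFOR
    \RETURN \TRUE
  \end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:learner}
  Let $\VV$ have a Horn envelope with at most $m$ implications, and let $\calT$
  be a nonempty $(m(n+1),\varepsilon)$-test set. Then \textsc{Horn1}, with
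  Algorithm~\ref{algo:test} in place of equivalence queries, computes an
  $\varepsilon$-Horn approximation of $\VV$ consisting of valid implications in
  time $|\calT| \cdot \mathrm{poly}(m,n)$. If $\calT$ is strong, so is the
  approximation.
\end{theorem}
\begin{proof}
  A set returned by the first loop differs from $\bot$, so it is a model of
  $\hH$, and it violates $A \to B$. If the second loop is reached, all
  implications of $\calH$ are valid, whence $\calH(Y) \subseteq \hH(Y)$. If this
  inclusion is strict, then $\calH(Y)$ is a model of $\calH$ that contains $Y$
  but not $\hH(Y)$, so it is not a model of $\hH$. Thus, all counterexamples are
  legitimate, and the bounds for \textsc{Horn1} apply. The final hypothesis is
  valid, has at most $m(n+1)$ implications, and agrees with $\hH$ on $\calT$.
\end{proof}

\section{Constructing Test Sets}
\label{sec:construction}

Suppose that many models of $\calH_1$ violate an implication $T \to \{a\}$ of
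$\calH_2$. A test set need not contain any of these models. It suffices that it
contains some $Y \supseteq T$ lying \emph{below} one of them, for then
$a \in \calH_2(Y) \setminus \calH_1(Y)$. We first turn this condition into the
requirement that $Y$ avoid a hypergraph. We then show that a suitable $Y$ always
has a short description, so that all candidates can be listed.

\subsection{From Closure Systems to Hypergraphs}

Our first theorem says that a dense family closed under intersection contains
many Boolean intervals with a common bottom. We write
$[A, B] = \{S \mid A \subseteq S \subseteq B\}$. The bottom is chosen in the way
cores are chosen in sunflower arguments~\cite{ALWZ}.

\begin{theorem}\label{thm:intervals}
  Let $\calM \subseteq 2^\Phi$ be closed under intersection and have density at
  least $2^{-\ell}$, where $\ell \geq 2$ is an integer. Then there is
  $A \in \calM$ such that a $1/8$-random set $Y$ satisfies
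  $[A, A \cup Y] \subseteq \calM$ with probability at least
  $2^{-O(\ell\log\ell)}$.
\end{theorem}
\begin{proof}
  Choose $A \subseteq \Phi$ to maximize
  $2^{|A|} \cdot |\{M \in \calM \mid A \subseteq M\}|$. The family
  $\{M \setminus A \mid A \subseteq M \in \calM\}$ has density at least
  $2^{-\ell}$ in $2^{\Phi \setminus A}$, and every variable lies in at most half
  of its members. In particular, the intersection of its members is empty, so
  $A \in \calM$. Passing to this family, we may assume that $A = \varnothing$.
  If $Y$ is contained in a member of $\calM$, let $\cl Y$ be the least such
  member.

  Call $Y$ \emph{free} if $\cl Y$ is defined and
  $y \notin \cl(Y \setminus \{y\})$ for all $y \in Y$. Subsets of free sets are
  free. For $M \in \calM$, a minimal $Y$ with $\cl Y = M$ is free, so the free
  sets have density at least $2^{-\ell}$. Let $Y_1$ be $1/4$-random and $Z$ be
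  an independent $1/3$-random set; their union is uniformly distributed. If
  $Y_1 \cup Z$ is free, then $Y_1$ is free and $Z$ is disjoint from
  $(\cl Y_1) \setminus Y_1$. Therefore,
  \begin{equation}\label{eq:free}
    \Pr[Y_1 \text{ is free and } |(\cl Y_1) \setminus Y_1| \leq 2\ell + 2]
    \geq 2^{-\ell} - (2/3)^{2\ell+2} \geq 2^{-\ell-1}.
  \end{equation}

  For a set $K$ with $|K| \leq 2\ell+2$, let $\calD(K)$ consist of all $Y$ such
  that $\cl Y$ is defined and disjoint from $K$. This family is closed under
  taking subsets, and $\calD(\varnothing) \supseteq \calM$. Let
  $K \neq \varnothing$. The average of $|M \cap K|$ over $M \in \calM$ is at
  most $|K|/2$, so at least a third of the members satisfy
  $|K \setminus M| \geq |K|/4$. At least a $2^{-|K|}$ fraction of these share
  the same set $K' = K \setminus M$, and then $\calD(K')$ has density at least
  $2^{-3\ell-4}$. Repeating the argument with $K \setminus K'$, we partition $K$
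  into $O(\log\ell)$ such parts $K'$. Since $\calD(K)$ is the intersection of
  the families $\calD(K')$, it has density at least $2^{-O(\ell\log\ell)}$ by
  Kleitman's lemma.

  Let $Y_2$ be uniformly distributed and independent of $Y_1$, so that
  $Y = Y_1 \cap Y_2$ is $1/8$-random. With probability at least
  $2^{-O(\ell\log\ell)}$, the event in~(\ref{eq:free}) occurs and
  $Y_2 \in \calD((\cl Y_1) \setminus Y_1)$. In this case, every $S \subseteq Y$
  satisfies $\cl S \subseteq \cl Y_1 \cap \cl Y_2 \subseteq Y_1$. As $Y_1$ is
  free, no element of $Y_1 \setminus S$ belongs to $\cl S$. Hence,
  $S = \cl S \in \calM$.
\end{proof}

\subsection{Shortening Edges}
\label{sec:shortening}

In Sections~\ref{sec:shortening}--\ref{sec:covering}, $\ell$ is a power of two
that is at least $\log n$ and exceeds a sufficiently large absolute constant. We
put $L = \log\ell$. We fix a set $T \subseteq \Phi$ with $|T| \leq \ell$ and a
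partition of $\Phi$ into $\ell$ possibly empty \emph{cells}, each containing at
most one element of $T$.

A \emph{tagging} of length $b \leq 4L$ is a map $u\colon \Phi \to \FF_2^b$. It
defines the set
\[
  Y(u) = \{x \in \Phi \setminus T \mid
  \text{the cell of $x$ contains some $t \in T$, and } u(x) = u(t)\}.
\]
Given the cells and $u$, the set $T \cup Y(u)$ is determined by the cells that
meet $T$ and by the tags $u(t)$. It can thus be described by $(b+1)\ell$ bits,
without naming the elements of $T$.

A random tagging is \emph{$\beta$-biased} if $|\Ex(-1)^\chi| \leq \beta$ for
every nonempty sum $\chi$ of distinct bits taken from the tags of at most
$2\ell$ variables. Naor and Naor~\cite{NN} show how to generate, in polynomial
time and from a seed of length $O(\log k + \log\log \nu + \log(1/\beta))$, a
string of $\nu$ bits in which every nonempty sum of at most $k$ bits has bias at
most $\beta$. A $\beta$-biased tagging therefore needs a seed of length
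$O(L + \log(1/\beta))$. All our random taggings are generated in this way.

The next theorem allows us to disregard long edges at the price of adding a
truly random set $W$, which appears only in the analysis. The count in the first
half of its proof is the minimal-fragment argument of Park and Pham~\cite{PP},
which builds on~\cite{ALWZ}. Sheshadri~\cite{Sheshadri} combines this argument
with bounded independence for the opposite purpose of finding an edge inside a
pseudorandom set.

\begin{theorem}\label{thm:shorten}
  Let $1 \leq s \leq w \leq \ell$ be integers, $0 < p < 1$, and
  $2^b \geq L^4 w/(sp)$. Let $\calG$ be a hypergraph on $\Phi \setminus T$ with
  edges of size at most $w$. Let $f$ be a fixed tagging and $u$ a
  $2^{-bw}$-biased tagging, both of length $b$, and let $W$ be $p$-random and
  independent of $u$. Then the probability that $Y(f+u)$ contains an edge of
  $\calG/W$ of size at least $s$ is at most $L^{-3s}$.
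\end{theorem}
\begin{proof}
  In every set $Z$ that does not avoid $\calG$, fix an edge $E(Z) \subseteq Z$.
  If $S \in \calG/W$ and $Z = W \cup S$, then $E(Z) \setminus W \subseteq S$, and
  minimality gives $S \subseteq E(Z)$. Since $W = Z \setminus S$, each $Z$
  arises from at most $\binom{w}{j}$ pairs $(W,S)$ with $|S| = j$. The
  probability of $W$ is at most $p^{-j}$ times that of $Z$. Hence, the expected
  number of edges of size $j$ in $\calG/W$ is at most $\binom{w}{j}p^{-j}$.

  Now fix $S \subseteq \Phi \setminus T$ of size $j \leq w$. The event
  $S \subseteq Y(f+u)$ is either impossible or given by $bj$ affine equations in
  the tags of at most $2j$ variables. Their linear parts are independent,
  because each contains a bit of some $u(x)$, $x \in S$, that occurs in no
  other. Expanding the indicator of the event into characters shows that its
  probability is at most $2^{-bj} + 2^{-bw} \leq 2 \cdot 2^{-bj}$. The
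  probability in the statement is therefore at most
  \[
    2\sum_{j = s}^{w} \binom{w}{j} (p2^b)^{-j}
    \leq 2\sum_{j \geq s} \Big(\frac{e}{L^4}\Big)^j \leq L^{-3s}. \qedhere
  \]
\end{proof}

\subsection{A Tree of Taggings}
\label{sec:tree}

One would like to apply Theorem~\ref{thm:shorten} until no edges are left. This
fails because, for small $s$, the error $L^{-3s}$ is far larger than the
probability of avoiding $\calG$. We therefore split the variables in two
whenever we halve the edges, and we treat the two parts independently. Replacing
random by pseudorandom choices one part at a time goes back to Luby and
Veli\v{c}kovi\'c~\cite{LV}. Two further devices are needed here. A part is
occasionally switched off, which makes the error multiplicative. Also, the
taggings of all levels are added up, so that we pay for the tags of $T$ only
once.

Let $d$ be the power of two with $L^2 \leq d < 2L^2$, and put
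\[
  r = \ell/d = 2^D, \qquad q = L^{-7}, \qquad b = \lceil 14\log L \rceil .
\]
Take a complete binary tree with $r$ leaves and assign $d$ cells to each leaf. A
node $v$ \emph{owns} the cells assigned to the leaves of its subtree. Let
$\Phi_v$ be the union of these cells minus $T$. A node $v$ with $s$ leaves in
its subtree receives a $2^{-2sb}$-biased tagging $u_v$ of length $b$, and it is
\emph{off} with probability $(2L)^{-s}$. All these choices are independent. For
a tagging $f$ of length $b$, define
\[
  Z_v(f) =
  \begin{cases}
    \varnothing & \text{if $v$ is off,}\\
    Y(f + u_v) \cap \Phi_v & \text{if $v$ is a leaf and not off,}\\
    Z_{v'}(f + u_v) \cup Z_{v''}(f + u_v)
      & \text{if $v$ has children $v', v''$ and is not off.}
  \end{cases}
\]

\begin{theorem}\label{thm:tree}
  Let $v$ be a node with $s = 2^k$ leaves in its subtree, and let $\calG$ be a
  hypergraph on $\Phi_v$ with edges of size less than $2s$. Then, for every
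  fixed $f$,
  \[
    \Pr[Z_v(f) \text{ avoids } \calG]
    \geq (1 - 1/L)^{2s-1} \, \mu_{(k+1)q}(\calG).
  \]
\end{theorem}
\begin{proof}
  We use induction on $k$. Write $\mu = \mu_{(k+1)q}(\calG)$. We may assume that
  $\mu > 0$, so that the empty set avoids $\calG$. If $\mu \leq (2L)^{-s}$, the
  event that $v$ is off already gives the bound. Assume now that
  $\mu > (2L)^{-s}$. It suffices to prove the bound conditioned on $v$ not being
  off, and we condition on this from now on.

  Let $W$ be an independent $q$-random set, and let $\calG' = (\calG/W)_{<s}$.
  We claim that, for fixed $W$ and $u_v$,
  \begin{equation}\label{eq:children}
    \Pr[Z_v(f) \text{ avoids } \calG'] \geq (1-1/L)^{2s-2}\,\mu_{kq}(\calG').
  \end{equation}
  If $v$ is a leaf, then $\calG'$ has either no edges or only the empty edge,
  and the two sides are equal. Otherwise, $Z_v(f)$ is the union of independent
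  sets $Z' \subseteq \Phi_{v'}$ and $Z'' \subseteq \Phi_{v''}$. For fixed $Z''$,
  this union avoids $\calG'$ exactly if $Z'$ avoids
  \[
    \{E \cap \Phi_{v'} \mid E \in \calG',\ E \cap \Phi_{v''} \subseteq Z''\}.
  \]
  The edges of this hypergraph have size less than $s$. By the induction
  hypothesis, we can thus replace $Z'$ by a $kq$-random subset of $\Phi_{v'}$ at
  the cost of a factor $(1-1/L)^{s-1}$. Fixing this subset and replacing $Z''$
  in the same way, we obtain~(\ref{eq:children}). By~(\ref{eq:mu}), the average
  of $\mu_{kq}(\calG')$ over $W$ is at least $\mu$.

  It remains to deal with the long edges. Fix all the choices made strictly
  below $v$. Then $Z_v(f) \subseteq Y(f' + u_v)$, where $f'(x)$ is the sum of
  $f(x)$ and of $u_z(x)$ over the nodes $z$ strictly below $v$ that own the cell
  of $x$. Theorem~\ref{thm:shorten} applies with $w = 2s$ and $p = q$, since
  $2^b \geq 2L^{11}$. So $Z_v(f)$ contains an edge of $\calG/W$ of size at least
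  $s$ with probability at most $L^{-3s}$.

  A set that avoids $\calG/W$ also avoids $\calG$. Consequently,
  \[
    \Pr[Z_v(f) \text{ avoids } \calG] \geq (1-1/L)^{2s-2}\mu - L^{-3s}.
  \]
  This is at least $(1-1/L)^{2s-1}\mu$, because
  $L^{-1}(1-1/L)^{2s-2}\mu \geq L^{-s}4^{-s}(2L)^{-s} \geq L^{-3s}$.
\end{proof}

\subsection{Covering Small Sets}
\label{sec:covering}

The tree alone does not give short descriptions: in a cell that has been
switched off, we would have to name the element of $T$ itself. We will see that
such cells are few, so that we can afford longer tags in them. The family we
obtain is similar in purpose to the independence covering families
of~\cite{LPSSZ}, which are defined for sparse graphs. Note that the number of
edges is not restricted below.

\begin{theorem}\label{thm:cover}
  Given $\Phi$ and $\ell$, one can deterministically construct, in time
  $2^{O(\ell\log\log\ell)}$, a family $\calT \subseteq 2^\Phi$ with the following
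  property. Let $T \subseteq \Phi$ with $|T| \leq \ell$, and let $\calG$ be a
  hypergraph on $\Phi \setminus T$ with edges of size at most $\ell$ and
  $\mu_{1/8}(\calG) \geq 2^{-\ell L^2}$. Then some member of $\calT$ contains $T$
  and avoids $\calG$.
\end{theorem}
\begin{proof}
  Naor, Schulman, and Srinivasan~\cite{NSS} construct, in time
  $2^{O(\ell)}\mathrm{poly}(n)$, a list of $2^{O(\ell)}\log n$ maps
  $\Phi \to \{1,\dots,\ell\}$ such that every set of at most $\ell$ variables is
  mapped injectively by one of them. Given $T$ and $\calG$, we take the fibres
  of a map that is injective on $T$ as cells.

  Put $\rho = r/L \geq 1$. We have $(D+3)q \leq L^{-6} \leq 1/(16L^5)$.
  Using~(\ref{eq:mu}) with $j = 2L^5$, we get
  \[
    \mu_{(D+3)q}(\calG) \geq 2^{-\ell/(2L^3)} \geq 2^{-\rho}.
  \]
  We now make three choices.

  \emph{Long edges.} Apply Theorem~\ref{thm:shorten} with $w = \ell$, $s = r$,
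  $p = q$, and $f = 0$ to a tagging $u_0$ of length $b$. This is possible since
  $2^b \geq L^{14} \geq L^4 d/q$. By~(\ref{eq:mu}), the expectation of
  $\mu_{(D+2)q}((\calG/W)_{<r})$ is at least $2^{-\rho}$, and
  $2^{-\rho} - L^{-3r} \geq 2^{-2\rho}$. We can therefore fix $W$ and $u_0$ such
  that $Y(u_0)$ contains no edge of $\calG/W$ of size at least $r$ and
  $\calG_1 = (\calG/W)_{<r}$ satisfies
  $\mu_{(D+2)q}(\calG_1) \geq 2^{-2\rho}$.

  \emph{The tree.} Let $Z = Z_v(0)$ for the root $v$, and let $X$ be an
  independent $q$-random set. Applying Theorem~\ref{thm:tree} to $\calG_1/X$ and
  averaging over $X$, we obtain
  \[
    \Pr[Z \cup X \text{ avoids } \calG_1]
    \geq (1-1/L)^{2r}\,2^{-2\rho} \geq 2^{-6\rho}.
  \]
  Let $\omega$ be the sum, over the nodes that are off, of the numbers of leaves
  in their subtrees. A node with $s$ leaves contributes a factor of at most
  $1 + 2^s(2L)^{-s} \leq 1 + 1/L$ to $\Ex 2^\omega$. Hence,
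  $\Ex 2^\omega \leq e^{2\rho} \leq 2^{3\rho}$ and
  $\Pr[\omega > 10\rho] \leq 2^{-7\rho}$. Since
  $2^{-6\rho} - 2^{-7\rho} \geq 2^{-7\rho}$, we can fix all choices in the tree
  so that $\omega \leq 10\rho$ and $\calG_2 = \calG_1/Z$ satisfies
  $\mu_q(\calG_2) \geq 2^{-7\rho}$. Call a cell \emph{off} if it is owned by a
  node that is off. At most $10\rho d = 10\ell/L$ cells are off. Let $O$ be their
  union.

  \emph{Cells that are off.} Let $W'$ be $q/\ell$-random. By~(\ref{eq:mu}), it
  avoids $\calG_2$ with probability at least $2^{-7\rho/\ell} \geq 1/2$, and then
  $\calG_2/W'$ has no empty edge. Apply Theorem~\ref{thm:shorten} to $\calG_2$
  with $w = r$, $s = 1$, $p = q/\ell$, $f = 0$, and a tagging $u_1$ of length
  $4L$. This is possible since $\ell^4 \geq L^{11} r\ell$. As $L^{-3} < 1/2$, we
  can fix $W'$ and $u_1$ such that $Y(u_1)$ avoids $\calG_2/W'$, and hence
  $\calG_2$.

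  Now $Z \cup Y(u_1)$ avoids $\calG_1$, and $Y(u_0)$ contains none of the
  remaining edges of $\calG/W$. Since the edges of $\calG$ are disjoint from $T$,
  the set
  \[
    Y^* = T \cup \Big(Y(u_0) \cap \big(Z \cup (Y(u_1) \cap O)\big)\Big)
  \]
  avoids $\calG$.

  To describe $Y^*$, let $\bar u(x)$ be the sum of $u_v(x)$ over all nodes $v$
  owning the cell of $x$. A cell disjoint from $T$ is disjoint from $Y^*$. In a
  cell containing $t \in T$, the set $Y^*$ consists of the variables that have
  the same pair of tags as $t$. This pair is $(u_0, u_1)$ if the cell is off, and
  $(u_0, \bar u)$ otherwise. So $Y^*$ can be computed from the following data:
  \begin{itemize}
    \item the map defining the cells, the set of cells meeting $T$, and the set
      of nodes that are off, which take $O(\ell)$ bits;
    \item the seeds of $u_0$ and $u_1$, which take $O(b\ell)$ and $O(Lr)$ bits;
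    \item the seeds of all $u_v$, which take $O(rL + rb(D+1)) = O(\ell)$ bits;
    \item the pairs of tags, which take at most
      $2b\ell + 4L \cdot 10\ell/L$ bits.
  \end{itemize}
  This is $O(b\ell) = O(\ell\log\log\ell)$ bits in total. We let $\calT$ consist
  of the sets computed from all descriptions of this form and length. This
  family depends on neither $T$ nor $\calG$. Since $n \leq 2^\ell$, it can be
  listed within the stated time.
\end{proof}

\subsection{Horn Approximations}

We can now combine the two parts of the construction.

\begin{theorem}\label{thm:testset}
  An $(m,\varepsilon)$-test set can be constructed deterministically in time
  $N^{O(\log\log\log N)}$, where $N = mn/\varepsilon$.
\end{theorem}
\begin{proof}
  Let $\ell = O(\log N)$ be a sufficiently large power of two with
  $2^\ell \geq 4m^2(n+1)/\varepsilon$, and let $\calT$ be the family from
  Theorem~\ref{thm:cover}. Suppose that $\calH_1$ and $\calH_2$ have at most $m$
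  implications each and that $\Mod\calH_1 \bigtriangleup \Mod\calH_2$ has density
  greater than $\varepsilon$. We must find $Y \in \calT$ with
  $\calH_1(Y) \neq \calH_2(Y)$.

  By symmetry, we may assume that $\Mod\calH_1 \setminus \Mod\calH_2$ has density
  at least $\varepsilon/2$. Then there are an implication $T \to B$ in $\calH_2$
  and an element $a \in B$, possibly $a = \bot$, such that the models of
  $\calH_1$ containing $T$ but not $a$ have density at least
  $\varepsilon/(2m(n+1))$.

  Obtain $\calH'$ from $\calH_1$ by replacing each premise with more than $\ell$
  elements by one of its $\ell$-element subsets. Then
  $\Mod\calH' \subseteq \Mod\calH_1$, and the models lost have density at most
  $m2^{-\ell}$. Let $\calM$ be the family of models of $\calH'$ containing $T$
  but not $a$. It is closed under intersection and has density at least
  $\varepsilon/(4m(n+1)) \geq 2^{-\ell}$. In particular, $|T| \leq \ell$.

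  Take $A \in \calM$ from Theorem~\ref{thm:intervals}, and let $\calG$ consist of
  the minimal sets $S \subseteq \Phi \setminus A$ with $A \cup S \notin \calM$.
  A set $Y$ avoids $\calG$ exactly if $[A, A \cup Y] \subseteq \calM$, so
  $\mu_{1/8}(\calG) \geq 2^{-O(\ell L)} \geq 2^{-\ell L^2}$. Let $S$ be an edge.
  If $a \in S$, then $S = \{a\}$ by minimality. Otherwise, $A \cup S$ violates
  an implication of $\calH'$ with some premise $P$. So does $A \cup (S \cap P)$,
  whence $S \subseteq P$. In both cases, $|S| \leq \ell$.

  By Theorem~\ref{thm:cover}, some $Y \in \calT$ contains $T$ and avoids $\calG$.
  Then $A \cup Y$ is a model of $\calH_1$ without $a$, so $a \notin \calH_1(Y)$.
  On the other hand, $a \in B \subseteq \calH_2(Y)$.
\end{proof}

Theorems~\ref{thm:learner} and~\ref{thm:testset} together give our first main
result.

\begin{theorem}\label{thm:weak}
  Let $\VV \subseteq 2^\Phi$ have a Horn envelope with at most $m$ implications.
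  Given $m$, $0 < \varepsilon \leq 1$, and a restricted implication oracle for
  $\VV$, one can deterministically compute an $\varepsilon$-Horn approximation of
  $\VV$ in time $N^{O(\log\log\log N)}$, where $N = mn/\varepsilon$. All
  implications in the output are valid in $\VV$.
\end{theorem}

Two special cases are worth mentioning. If $\VV$ is an explicit dataset, the
queries can be answered by inspecting it, and we obtain a deterministic
counterpart of the algorithm of Kautz, Kearns, and Selman~\cite{KKS}. If $\VV$
is the set of zeros of a monotone Boolean function $F$, then $A \to B$ with
$B \not\subseteq A$ is valid exactly if $F(A) = 1$. Thus, monotone disjunctive
normal forms with $m$ terms can be learnt under the uniform distribution
deterministically, from membership queries alone, within the same time bound.

\section{Strong Approximations}
\label{sec:strong}

Under a standard hypothesis, strong approximations need no randomness either.
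Suppose that some language decidable in time $2^{O(k)}$ requires circuits of
size $2^{\Omega(k)}$ at all large input lengths $k$. Then one can list, in time
polynomial in $s$, strings that include an accepted input of every circuit of
size $s$ that accepts at least a $1/s$ fraction of its inputs~\cite{IW}. The
condition $\calH_1(V) \neq \calH_2(V)$ is decided by a circuit of size
$\mathrm{poly}(m,n)$. For a suitable $s = N^{O(1)}$, the list is therefore a
strong test set, and Theorem~\ref{thm:learner} gives a deterministic
polynomial-time learner.

We show that, conversely, such a learner derandomizes everything. Deterministic
learners are known to yield lower bounds against the class being
learnt~\cite{FK}; here we reach arbitrary circuits, although only Horn sentences
are learnt. We use the following \emph{dense search problem}: given a Boolean
circuit $C$ with $k$ inputs and at most $k$ gates that accepts at least half of
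its inputs, find an accepted input. (Any circuit can be brought to this form by
adding unused inputs.)

A Horn sentence can evaluate $C$ on an input drawn from a random set $V$. The
difficulty is that a learner need not supply an input at all: it can put the
variables that stand for the gates of $C$ directly into its queries. We will
only be able to force it to assign values to a small constant fraction of
certain unknowns. So we first encode the inputs of $C$ in such a way that this
is enough.

\subsection{Recovering an Input from Few Values}

The expander codes of Sipser and Spielman~\cite{SS} provide a constant
$0 < \gamma \leq 1/2$ and, for every $k$, a homogeneous system of linear
equations over $\FF_2$ in a set $U_0$ of unknowns with the following properties.
The system is computable in time polynomial in $k$, its equations have bounded
length, and its solution space has dimension at least $k$. Moreover, every
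nonempty set of at most $\gamma|U_0|$ unknowns contains exactly one unknown of
some equation. (The unknowns are the edges of an expander, and the equations are
all the parity checks of the inner code at each vertex. A small set of edges
meets some vertex in a positive number of edges that is less than the distance
of the inner code.)

We identify $k$ unknowns whose values can be chosen freely with the inputs of
$C$, and we fix a linear map extending each input $z$ to a solution.

Let $c \geq 1$ be an integer. Put $\alpha = 2^{-3c}$ and $\theta = 1 - \gamma/2$,
and let $h$ be the least positive integer with $\alpha^{2^{-h}} \geq \theta$.
Then $2^h = O(c)$. For $1 \leq i \leq h$, we introduce a set of new unknowns
$U_i = U_{i-1} \times U_{i-1}$, with equations saying that the unknown $(x,y)$
is the sum of $x$ and $y$. We also introduce an unknown for each gate of $C$.
There are $k^{O(c)}$ unknowns in all, and every input $z$ determines their
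values.

A \emph{literal} is a pair of an unknown and a value. We consider the following
\emph{rules}. Literals for all but one of the unknowns of an equation yield the
literal for the last unknown that satisfies the equation. Literals for the
arguments of a gate yield the corresponding literal for the gate. A
\emph{conflict} is either a pair of different literals for the same unknown or
the literal giving the output of $C$ the value $0$. The literals determined by
an accepted input are closed under the rules and contain no conflict.

\begin{theorem}\label{thm:recover}
  For every $R \subseteq U_h$ with $|R| \geq \alpha|U_h|$, there is a set $J$ of
  at most $g = \lceil 2h/(\alpha\gamma) \rceil$ unknowns with the following
  property. If a set $\Lambda$ of literals is closed under the rules, contains
  no conflict, and contains a literal for each unknown in $R \cup J$, then
  $\Lambda$ assigns values to all inputs of $C$, and $C$ accepts these values.
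\end{theorem}
\begin{proof}
  Let $\alpha_h = \alpha$ and $\alpha_{i-1} = \sqrt{\theta\alpha_i}$. All these
  numbers are at least $\alpha$, and
  $\alpha_0 \geq \theta\alpha^{2^{-h}} \geq \theta^2 \geq 1 - \gamma$. Starting
  from $R_h = R$, we construct sets $R_i \subseteq U_i$ with
  $|R_i| \geq \alpha_i|U_i|$.

  View the pairs in $R_i$ as the edges of an undirected graph on $U_{i-1}$. Call
  a connected component \emph{large} if it has at least
  $(\alpha\gamma/2)|U_{i-1}|$ vertices. Let $R_{i-1}$ be the union of the large
  components, and put one vertex of each of them into $J$. This adds at most
  $2/(\alpha\gamma)$ unknowns to $J$. At most $(\alpha\gamma/2)|U_i|$ ordered
  pairs lie within components that are not large. Hence,
  $|R_{i-1}|^2 \geq \theta\alpha_i|U_i|$, as required.

  If $\Lambda$ has literals for $R_i \cup J$, then, following paths within the
  large components, we see that it has literals for $R_{i-1}$. So it has
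  literals for $R_0$, and at most $\gamma|U_0|$ unknowns of $U_0$ have none. If
  there were any such unknowns, some equation would contain exactly one of them,
  and $\Lambda$ would not be closed. Thus, $\Lambda$ specifies an input $z$. By
  the rules for gates, it contains the literal giving the output the value
  $C(z)$. As there is no conflict, $C(z) = 1$.
\end{proof}

\subsection{From Learning to Derandomization}

We now build a Horn sentence $\calH_0$. It has $k + 2k^2$ \emph{input
variables}, the first $k$ of which represent an input $z$ of $C$. On assignments
with exactly $k^2$ true input variables, an input variable is false if and only
if at least $k^2$ of the others are true. As observed by
Berkowitz~\cite{Berkowitz}, negations can therefore be eliminated on these
assignments at a polynomial cost. So we can construct a monotone circuit of size
$k^{O(c)}$ that has a gate $e_\lambda$ for every literal $\lambda$ over $U_h$
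and in which, on these assignments, $e_\lambda$ is true exactly if $z$
determines $\lambda$. The sentence $\calH_0$ has a variable for each gate of
this circuit. It contains the implication $\{x,y\} \to \{e\}$ for each gate
$e = x \wedge y$, and the implications $\{x\} \to \{e\}$ and $\{y\} \to \{e\}$
for each gate $e = x \vee y$.

For every set $J$ of at most $g$ unknowns and every $\sigma\colon J \to \FF_2$,
we add a variable $f^{J,\sigma}$ and a separate copy $\lambda^{J,\sigma}$ of
every literal $\lambda$, together with the following implications:
\begin{itemize}
  \item $\{e_\lambda\} \to \{\lambda^{J,\sigma}\}$ for each literal $\lambda$
    over $U_h$;
  \item $\varnothing \to \{\lambda^{J,\sigma}\}$ for each literal $\lambda$ of
    $\sigma$;
  \item all the rules, written for the copies $\lambda^{J,\sigma}$;
  \item an implication from each conflict among these copies to
    $\{f^{J,\sigma}\}$.
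\end{itemize}
Finally, for every $J$, we add the implication
\begin{equation}\label{eq:allfail}
  \{f^{J,\sigma} \mid \sigma\colon J \to \FF_2\} \to \bot.
\end{equation}

A random set would make half of the auxiliary variables true from the start. To
prevent this, we replace each of the $s$ non-input variables by a \emph{block}
of $\lceil\log 2s\rceil$ new variables, in premises and conclusions alike. Input
variables count as blocks of size one. Let $\calH$ be the resulting sentence and
$\Phi$ its set of variables. For $X \subseteq \Phi$, let $X^\circ$ be the set of
variables of $\calH_0$ whose blocks are contained in $X$. Then $X$ is a model of
$\calH$ if and only if $X^\circ$ is a model of $\calH_0$. Since $g = 2^{O(c)}$,
the sentence $\calH$ can be constructed in time $k^{2^{O(c)}}$.

Put $n = |\Phi|$, $m = |\calH| + 1$, $t = \lceil\log mn\rceil$, and
$\varepsilon = 2^{-2t}$. We can answer an implication query $A \to B$ about the
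domain $\Mod\calH$ ourselves: we confirm it if $B \subseteq \calH(A)$ and return
the counterexample $\calH(A)$ otherwise.

\begin{theorem}\label{thm:reduction}
  Let $k$ be sufficiently large, and let $C$ accept at least half of its inputs.
  Run a deterministic learner of $\varepsilon$-strong Horn approximations on
  $\Phi$, $m$, and $\varepsilon$ with this oracle, and suppose that it asks at
  most $N^c$ queries. Then, for some counterexample $X$ it receives and some $J$
  and $\sigma$, the literals $\lambda$ with $\lambda^{J,\sigma} \in X^\circ$
  specify an input accepted by $C$.
\end{theorem}
\begin{proof}
  Call $V \subseteq \Phi$ \emph{good} if $V^\circ$ consists of exactly $k^2$
  input variables and $C$ accepts the corresponding $z$. A uniformly random $V$
  contains no non-input block with probability at least $1/2$. Independently,
  $z$ is accepted with probability at least $1/2$. Given $z$, the other $2k^2$
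  input variables must contribute a prescribed number of elements between
  $k^2 - k$ and $k^2$, which happens with probability $\Omega(1/k)$. So the good
  sets have density $\Omega(1/k)$. This exceeds $2 \cdot 2^{-t}$, since
  $2^t \geq n \geq 2k^2$.

  Let $V$ be good. From $V^\circ$, the sentence $\calH_0$ derives $e_\lambda$
  exactly for the literals $\lambda$ over $U_h$ determined by $z$. For each $J$,
  consider the $\sigma$ determined by $z$. In its copy, only literals determined
  by $z$ are derived, so $f^{J,\sigma}$ is not. Hence, (\ref{eq:allfail}) never
  applies, and $\calH_0(V^\circ) \neq \bot$. Adding to $V$ the blocks of all
  derived variables gives a model of $\calH$, so $\calH(V) \neq \bot$.

  Fix any $x_1, \dots, x_t \in U_h$. Among the $2^t$ ways of choosing literals
  $\lambda_1, \dots, \lambda_t$ for them, one is determined by at least a
  $2^{-t}$ fraction of the good sets. Let $P$ be the union of the blocks of
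  $e_{\lambda_1}, \dots, e_{\lambda_t}$. The sets $V$ with
  $P \subseteq \calH(V) \neq \bot$ then have density greater than
  $2 \cdot 2^{-2t} = 2\varepsilon$. On all of them, the closure under
  $\calH' = \calH \cup \{P \to \bot\}$ is $\bot$. Thus, no sentence is an
  $\varepsilon$-strong Horn approximation of both $\Mod\calH$ and $\Mod\calH'$.
  If no counterexample contained $P$, all our answers would also be correct for
  the domain $\Mod\calH'$, whose envelope $\calH'$ has at most $m$ implications.
  The learner would then fail on one of the two domains. So some counterexample
  contains $P$.

  For a counterexample $X$, let $R(X)$ be the set of unknowns in $U_h$ that have
  a literal $\lambda$ with $e_\lambda \in X^\circ$. We have shown that the sets
  $R(X)^t$ cover $U_h^t$. There are at most $N^c \leq 2^{3ct}$ counterexamples,
  so one of them satisfies $|R(X)| \geq 2^{-3c}|U_h| = \alpha|U_h|$.

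  Take $J$ from Theorem~\ref{thm:recover} for $R = R(X)$. Since $X^\circ$ is a
  model of~(\ref{eq:allfail}), there is $\sigma$ with
  $f^{J,\sigma} \notin X^\circ$. By the other implications of $\calH_0$, the set
  $\{\lambda \mid \lambda^{J,\sigma} \in X^\circ\}$ is closed under the rules,
  contains no conflict, and has a literal for each unknown in $R(X) \cup J$. By
  Theorem~\ref{thm:recover}, it specifies an accepted input.
\end{proof}

We need two known facts to draw the consequences. If the dense search problem is
solvable in deterministic polynomial time, or quasi-polynomial time, then so is
every problem in promise-$\mathsf{BPP}$. This follows from the simulation of
two-sided error by two nested uses of one-sided error due to Buhrman and
Fortnow~\cite{BF}. In either case,
$\mathsf{NEXP} \not\subseteq \mathsf{P/poly}$ by a theorem of Impagliazzo,
Kabanets, and Wigderson~\cite{IKW}.

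\begin{theorem}\label{thm:strong}
  Suppose that a deterministic learner computes $\varepsilon$-strong Horn
  approximations from implication queries, which need not be restricted.
  \begin{enumerate}
    \item If it runs in time $N^{O(1)}$, then $\mathsf{P} = \mathsf{BPP}$, also
      for promise problems.
    \item If it runs in time $N^{o(\log\log N)}$, then promise-$\mathsf{BPP}$ can
      be simulated in deterministic quasi-polynomial time, and
      $\mathsf{NEXP} \not\subseteq \mathsf{P/poly}$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Given $C$, we construct $\calH$, run the learner, and evaluate $C$ on every
  input specified by a counterexample and a pair $(J,\sigma)$. If the learner
  takes time at most $N^c$, this solves the dense search problem in time
  $k^{2^{O(c)}}$ by Theorem~\ref{thm:reduction}. In the first case, we can take
  $c$ to be a constant. In the second, we take $c = \lceil\log\log k\rceil$. Then
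  $k \leq N \leq 2^{(\log k)^{O(1)}}$, so $\log\log N = O(c)$, and the running
  time of the learner is at most $N^c$ for large $k$. The total time is
  $2^{(\log k)^{O(1)}}$.
\end{proof}

\section{Conclusion}

The two notions of approximation from~\cite{BHO} cost about the same for a
randomized learner, but they come apart when the result must be correct with
certainty. Ordinary approximations can be computed deterministically in time
$N^{O(\log\log\log N)}$, with valid implications only and without any
counterexamples from the expert. A deterministic polynomial-time learner of
strong approximations exists under the usual hardness hypothesis, and its
existence implies $\mathsf{P} = \mathsf{BPP}$. Even extending our bound to
strong approximations would prove a circuit lower bound that is, to our
knowledge, still open.

The main remaining question is whether test sets of polynomial size can be
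constructed in polynomial time. Our only loss is the tag length
$O(\log\log\ell)$, which is needed because the sets in our construction keep only a
$1/\mathrm{poly}(\log\ell)$ fraction of the variables. The constants are also
large, so the construction is not meant for use with human experts as it stands.
Finally, our reduction uses an inverse-polynomial $\varepsilon$, and it would be
interesting to know whether Theorem~\ref{thm:strong} holds for a constant one.

\begin{thebibliography}{99}

\bibitem{ALWZ} R.~Alweiss, S.~Lovett, K.~Wu, J.~Zhang, Improved bounds for the
sunflower lemma, Annals of Mathematics 194 (2021).

\bibitem{AFP} D.~Angluin, M.~Frazier, L.~Pitt, Learning conjunctions of Horn
clauses, Machine Learning 9 (1992).

\bibitem{Babin26} M.~Babin, Completeness of canonical closure representations is
coNP-complete, arXiv:2607.18534 (2026).

\bibitem{BKO} S.~Bansal, S.~Kailasam, S.~Obiedkov, Approximate computation of
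exact association rules, in: Proc.\ ICFCA, 2021.

\bibitem{Berkowitz} S.~J.~Berkowitz, On some relationships between monotone and
non-monotone circuit complexity, Technical report, University of Toronto, 1982.

\bibitem{BKOT} S.~Blum, R.~Koudijs, A.~Ozaki, S.~Touileb, Learning Horn
envelopes via queries from large language models, arXiv:2305.12143 (2023).

\bibitem{BHO} D.~Borchmann, T.~Hanika, S.~Obiedkov, Probably approximately
correct learning of Horn envelopes from queries, Discrete Applied Mathematics
273 (2020); arXiv:1807.06149.

\bibitem{BF} H.~Buhrman, L.~Fortnow, One-sided versus two-sided error in
probabilistic computation, in: Proc.\ STACS, 1999.

\bibitem{DETT} A.~De, O.~Etesami, L.~Trevisan, M.~Tulsiani, Improved
pseudorandom generators for depth 2 circuits, in: Proc.\ APPROX-RANDOM, 2010.

\bibitem{FK} L.~Fortnow, A.~R.~Klivans, Efficient learning algorithms yield
circuit lower bounds, Journal of Computer and System Sciences 75 (2009).

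\bibitem{GO} B.~Ganter, S.~Obiedkov, Conceptual Exploration, Springer, 2016.

\bibitem{GMR} P.~Gopalan, R.~Meka, O.~Reingold, DNF sparsification and a faster
deterministic counting algorithm, Computational Complexity 22 (2013).

\bibitem{IKW} R.~Impagliazzo, V.~Kabanets, A.~Wigderson, In search of an easy
witness: exponential time vs.\ probabilistic polynomial time, Journal of
Computer and System Sciences 65 (2002).

\bibitem{IW} R.~Impagliazzo, A.~Wigderson, P = BPP if E requires exponential
circuits: derandomizing the XOR lemma, in: Proc.\ STOC, 1997.

\bibitem{KKS} H.~Kautz, M.~Kearns, B.~Selman, Horn approximations of empirical
data, Artificial Intelligence 74 (1995).

\bibitem{Kleitman} D.~J.~Kleitman, Families of non-disjoint subsets, Journal of
Combinatorial Theory 1 (1966).

\bibitem{LPSSZ} D.~Lokshtanov, F.~Panolan, S.~Saurabh, R.~Sharma, M.~Zehavi,
Covering small independent sets and separators with applications to
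parameterized algorithms, ACM Transactions on Algorithms 16 (2020).

\bibitem{LV} M.~Luby, B.~Veli\v{c}kovi\'c, On deterministic approximation of
DNF, Algorithmica 16 (1996).

\bibitem{NN} J.~Naor, M.~Naor, Small-bias probability spaces: efficient
constructions and applications, SIAM Journal on Computing 22 (1993).

\bibitem{NSS} M.~Naor, L.~J.~Schulman, A.~Srinivasan, Splitters and near-optimal
derandomization, in: Proc.\ FOCS, 1995.

\bibitem{PP} J.~Park, H.~T.~Pham, A proof of the Kahn--Kalai conjecture, Journal
of the American Mathematical Society 37 (2024).

\bibitem{ST} R.~A.~Servedio, L.-Y.~Tan, Deterministic search for CNF satisfying
assignments in almost polynomial time, in: Proc.\ FOCS, 2017.

\bibitem{Sheshadri} K.~Sheshadri, Derandomized sunflowers with sharp
independence and a square-root exponent for monotone circuits, arXiv:2608.07611
(2026).

\bibitem{SS} M.~Sipser, D.~A.~Spielman, Expander codes, IEEE Transactions on
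Information Theory 42 (1996).

\bibitem{YO} R.~Yarullin, S.~Obiedkov, From equivalence queries to PAC learning:
the case of implication theories, International Journal of Approximate Reasoning
127 (2020).

\end{thebibliography}

\end{document}
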